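\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Dagger}{\textsc{Dagger}\xspace}
\newcommand{\Viper}{\textsc{Viper}\xspace}
\newcommand{\Merge}{\textsc{Merge}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\lmax}{\ell_{\max}}

\title{Provable Policy Extraction into\\a Single Decision Tree of Near-Linear Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decision tree policies are attractive because they can be verified. However, the theorem that motivates extracting them from a neural oracle, the $Q$-\Dagger bound of Bastani, Pu and Solar-Lezama, assumes a convex loss and does not cover trees. Existing ways around convexity return a randomized ensemble or a separate policy for each time step. We prove a guarantee for one deterministic, stationary, axis-aligned tree. Suppose that states have $d$ features, and let $\varepsilon_N$ be the $Q$-weighted training loss of the best tree with $k$ leaves. For any fixed integer $q\ge0$ and any fixed $\gamma\in(0,1]$, our algorithm produces a tree with $O(k^{1+(d-1)/(q+1)})$ leaves whose $T$-step cost exceeds the oracle's by at most $2(1+\gamma)d^q\,T\varepsilon_N+1$. The size does not depend on the horizon or the number of states, and the running time is polynomial for fixed $d$. We also prove matching lower bounds. For $d\ge2$ and any factor $C>2$ in front of $T\varepsilon_N$, the best possible exponent of $k$ is $1+\Theta(d\log\min\{d,1+\log C\}/\log C)$, with universal constants. For $C<2$, no exponent suffices.
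\end{abstract}

\section{Introduction}

A controller given by a small decision tree is far easier to check for robustness and correctness than a neural network. Bastani, Pu and Solar-Lezama~\cite{bps} therefore proposed to train a neural policy $\pi^*$, the \emph{oracle}, and then imitate it with a tree, giving extra weight to the states where the oracle's $Q$-function says that mistakes are expensive. Their main theorem~\cite[Theorem~2.2]{bps} analyzes an algorithm called $Q$-\Dagger. It says that after $N=\tilde\Theta(\lmax^2T^2\log(1/\delta))$ iterations, with probability at least $1-\delta$, some iterate $\hat\pi$ satisfies
\begin{equation}
\label{eq:source}
J(\hat\pi)\le J(\pi^*)+T\varepsilon_N^{\mathrm{cvx}}+\tilde O(1).
\end{equation}
Here $J$ is the cost over $T$ steps, $\lmax$ bounds the loss, and $\varepsilon_N^{\mathrm{cvx}}$ is the least training loss in the policy class, measured with a \emph{convex} surrogate. As those authors point out, decision trees do not meet the convexity hypothesis, so their tree algorithm \Viper is a heuristic.

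We ask whether a bound like \eqref{eq:source} holds for the object that the verifier actually receives, a single deterministic tree that does not depend on time, and how large that tree must be. Some growth in size is unavoidable, because the environment can find a state where a given tree errs and keep the system there. The usual remedy is to let many trees vote. But writing a vote of $k$-leaf trees over $d$ features as one tree can take about $k^d$ leaves, which defeats the purpose of extraction.

Our approach is to compute less than a vote. It is enough to find a tree that follows the ensemble wherever the ensemble is nearly unanimous. We build such a tree from the top down. In each region we keep only those members of the ensemble that would next split the region along a popular coordinate. For these members, cutting along that one coordinate makes as much progress as cutting along all $d$. Our contributions are the following.
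\begin{itemize}
\item We show that, for fixed $d$ and any $\epsilon>0$, every distribution over $k$-leaf trees can be merged into one tree with $O(k^{1+\epsilon})$ leaves that loses only a constant factor \emph{at every state} (Lemma~\ref{lem:merge}).
\item We deduce a $Q$-\Dagger bound for a single tree, with no convexity, realizability or coverage assumption, in polynomial time for fixed $d$ (Theorem~\ref{thm:main}). One setting of the parameters gives \eqref{eq:source} for the hinge loss. The others trade the constant in front of the training loss for near-linear size.
\item We determine the optimal trade-off, up to universal constants in the excess exponent, for all $d\ge2$ and all factors $C>2$ (Theorem~\ref{thm:tight}).
\end{itemize}

\paragraph{Related work.}

$Q$-\Dagger builds on \Dagger~\cite{dagger} and is close to \textsc{AggreVaTe}~\cite{aggrevate}. Faster rates are known for smooth convex losses~\cite{yan}, and horizon-independent rates are known when the class contains the oracle~\cite{foster}. The closest work is that of Li and Zhang~\cite{li22,li24}, who treat finite classes that need not contain the oracle. They show that learners confined to the class can suffer linear regret. They obtain guarantees for mixtures that draw a new member of the class at every step. Forward training~\cite{forward} and the recent value-based method of Viano et al.~\cite{viano} learn a separate decision rule for each step. To our knowledge, no earlier result gives a single stationary tree of near-linear size when the oracle lies outside the class.

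Several ingredients come from elsewhere. Our outer loop is exponential weighting with its standard small-loss analysis~\cite{lw}. Replacing a vote by a simple hypothesis that respects large majorities is a known device in proper and online learning~\cite{bousquet,hlm}, and the corresponding obstruction goes back to Angluin's approximate fingerprints~\cite{angluin}. Vidal and Schiffer~\cite{vidal} study exact conversion of a forest to a tree. We weight faces of boxes by codimension and cut at weighted quantiles, as in Chan's algorithm for Klee's measure problem~\cite{chan}. Our sampler follows dynamic programs for trees~\cite{hs,dl8}. The barrier at factor $2$ is Cover's argument~\cite{cover}, also used in~\cite{li22}, and our passage from query bounds to size bounds is in the style of Prover--Delayer games~\cite{pi}. The new elements are the rule for discarding trees by direction, its analysis, and the matching hard instances.

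\section{Policy Extraction}

We first give the merging procedure, then the extraction algorithm built on it, and then the upper and lower bounds. Throughout, $\log$ has base $2$ and $[j]=\{1,\dots,j\}$.

\paragraph{Problem formulation.}

Consider an MDP with countable state set $S$, finite action set $A$, bounded rewards $R(s,a)$, an initial distribution, and steps $t=0,\dots,T-1$. For a policy $\pi$, let $d_t^{(\pi)}$ be the law of the state at step $t$, and let $J(\pi)$ be minus the expected total reward. We can run policies in the MDP and query an oracle $\pi^*:S\to A$ together with its value functions $V_t^{(\pi^*)}$ and $Q_t^{(\pi^*)}$. Following~\cite{bps}, the weight of a state is
\[
\tilde\ell_t(s)=V_t^{(\pi^*)}(s)-\min_{a\in A}Q_t^{(\pi^*)}(s,a)\in[0,\lmax].
\]
We use the weighted 0-1 loss itself, with no surrogate:
\[
\tilde\ell_t(s,\pi)=\tilde\ell_t(s)\,\I[\pi(s)\ne\pi^*(s)].
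\]
The performance difference identity (\cite{kl}; \cite[Lemma~2.1]{bps}) gives
\begin{equation}
\label{eq:pdl}
J(\pi)-J(\pi^*)=\sum_{t=0}^{T-1}\E_{s\sim d_t^{(\pi)}}\big[V_t^{(\pi^*)}(s)-Q_t^{(\pi^*)}(s,\pi(s))\big]
\le\sum_{t=0}^{T-1}\E_{s\sim d_t^{(\pi)}}[\tilde\ell_t(s,\pi)].
\end{equation}

Each state has a feature vector $x(s)\in\mathcal X=\{0,\dots,n-1\}^d$. The resolution $n$ enters our bounds only through $\log n$, so features may be, for example, 64-bit numbers. The oracle may depend on more than the features. A \emph{tree} is a binary decision tree whose tests have the form $x_i<z$, with $z\in\{\frac12,\frac32,\dots,n-\frac32\}$, and whose leaves carry actions. We write $h(s)$ for $h(x(s))$. A \emph{box} is a nonempty product $B=B_1\times\dots\times B_d$ of integer intervals, and we identify each reachable leaf with its box.

Let $\Pi$ be the set of trees with at most $k$ leaves, counted as syntactic objects, so that $\ln|\Pi|\le k\ln(4dn|A|)$. As in~\cite{bps}, the training loss of a run with iterates $\hat\pi_1,\dots,\hat\pi_N$ is
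\[
\varepsilon_N=\min_{h\in\Pi}\frac1{NT}\sum_{i=1}^N\sum_{t=0}^{T-1}\E_{s\sim d_t^{(\hat\pi_i)}}[\tilde\ell_t(s,h)].
\]

\paragraph{The \Merge procedure.}

The parameters are integers $q\ge0$ and $1\le w\le d$ and a real $\eta\in(0,1)$. The main case is $w=1$. Put
\[
\kappa=2(d/w)^q,\qquad b=\Big\lceil\big(3^d(2d/w)^q\,k/\eta\big)^{1/(q+1)}\Big\rceil.
\]

A tree $h$ is \emph{settled} on a box $B$ if $B$ lies in one leaf of $h$. Otherwise, walking down from the root, there is a first test that separates two points of $B$. The coordinate of that test is the \emph{direction} of $h$ on $B$.

For a leaf $L$ that meets $B$, let $e_i(L,B)\in\{0,1,2\}$ count the \emph{walls} $\min L_i-\frac12$ and $\max L_i+\frac12$ that lie strictly between $\min B_i$ and $\max B_i$. For a measure $\mu$ on $\Pi$, a nonempty $I\subseteq[d]$ and $0\le j\le d$, define
\[
f_I(\mu,B)=\sum_{h\in\Pi}\mu(h)\sum_{\substack{L\text{ leaf of }h\\L\cap B\ne\emptyset}}\ \prod_{i\in I}e_i(L,B),
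\qquad
\Phi_j(\mu,B)=\sum_{\emptyset\ne I\subseteq[d]}b^{|I\cap[j]|-1}f_I(\mu,B).
\]
Thus $f_I$ counts faces of leaves that are orthogonal to the coordinates in $I$. A \emph{balanced cut of $B$ along $i$ for $\Phi_j(\mu,\cdot)$} is a partition of $B$ into at most $b$ slabs, by thresholds on $x_i$, with the following property. On each slab, the sum of the terms of $\Phi_j$ with $i\in I$ is at most $1/b$ of the same sum on $B$. Weighted quantiles give such a cut (Appendix~\ref{app:merge}).

Given a distribution $p$ on $\Pi$, the procedure $\Merge(p)$ starts from the box $\mathcal X$ and does the following.
\begin{enumerate}
\item For $j=1,\dots,d$, split every current box by a balanced cut along $j$ for $\Phi_{j-1}(p,\cdot)$. Then attach the measure $\mu=p$ to every box.
\item Repeat the following $q$ times, for every current box $B$ with its measure $\mu$. Write $\mu=\mu_0+\mu_1+\dots+\mu_d$, where $\mu_0$ is the restriction to trees settled on $B$ and $\mu_i$ is the restriction to trees of direction $i$. Let $W\subseteq[d]$ index the $w$ heaviest of $\mu_1,\dots,\mu_d$. For each $i\in W$, take a balanced cut of $B$ along $i$ for $\Phi_d(\mu_i,\cdot)$. Split $B$ by all these cuts, and attach $\mu_0+\sum_{i\in W}\mu_i$ to every piece.
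\item Label each final box with the action that has the most $\mu$-mass among the trees settled on it.
\end{enumerate}
Every split is a sequence of threshold tests, so the result is a tree.

\paragraph{The extraction algorithm.}

Algorithm~\ref{alg:main} keeps exponential weights on $\Pi$. In each iteration it merges a sample of trees and runs the merged tree once. The weights are never stored explicitly. Appendix~\ref{app:main} shows how to sample from them using the aggregated data.

\begin{algorithm}[t]
\caption{Extraction of a single tree, with parameters $k,q,w,\gamma,\delta,N$.}
\label{alg:main}
\begin{algorithmic}
\State $\eta\gets\gamma/8$, \quad $m\gets\lceil(\kappa/\eta)^2\ln(3Nn^d|A|/\delta)\rceil$
\For{$i=1,\dots,N$}
\State Let $p_i(h)\propto\exp(-\eta\sum_{j<i}X_j(h))$ for $h\in\Pi$
\State Let $\tilde p_i$ be the empirical distribution of $m$ independent draws from $p_i$
\State $\hat\pi_i\gets\Merge(\tilde p_i)$
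\State Run $\hat\pi_i$ once and query the oracle at the visited states $s_0,\dots,s_{T-1}$
\State Define $X_i(h)=(T\lmax)^{-1}\sum_t\tilde\ell_t(s_t,h)$
\EndFor
\State \Return $\hat\pi_1,\dots,\hat\pi_N$
\end{algorithmic}
\end{algorithm}

\paragraph{Theory.}

The proofs are deferred to Appendix~\ref{app:proofs}. The key fact is that, whatever the correct action may be, the merged tree can be wrong only where a fixed fraction of the ensemble is wrong.

\begin{lemma}
\label{lem:merge}
For every distribution $p$ on $\Pi$, the tree $g=\Merge(p)$ has at most $b^{d+qw}$ leaves, and for all $x\in\mathcal X$ and $y\in A$,
\[
g(x)\ne y\quad\Longrightarrow\quad\Pr_{h\sim p}[h(x)\ne y]\ge\frac{1-\eta}{\kappa}.
\]
\end{lemma}

Since this holds at every point, it does not matter how the state distribution reacts to $g$.

\begin{theorem}
\label{thm:main}
Let $q\ge0$, $1\le w\le d$, $\gamma\in(0,1]$, $\delta\in(0,1)$ and $\kappa=2(d/w)^q$. Every iterate of Algorithm~\ref{alg:main} is a tree with at most
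\[
b^{d+qw}=O_{d,q,\gamma}\big(k^{(d+qw)/(q+1)}\big)
\]
leaves. With probability at least $1-\delta$, some $\hat\pi\in\{\hat\pi_1,\dots,\hat\pi_N\}$ satisfies
\[
J(\hat\pi)\le J(\pi^*)+(1+\gamma)\,\kappa\,T\varepsilon_N+\frac{48\,\kappa\,T\lmax\ln(3|\Pi|/\delta)}{\gamma N}.
\]
Indeed, the average of $J(\hat\pi_1),\dots,J(\hat\pi_N)$ obeys this bound. For fixed $d$ and $q$, the number of arithmetic operations is polynomial in $N$, $T$, $k$, $|A|$, $1/\gamma$, $\log n$ and $\log(1/\delta)$.
\end{theorem}

To compare with \eqref{eq:source}, take $A=\{-1,1\}$. The convex theory applies to weighted votes $p$ over $\Pi$, with the hinge loss
\[
1-\pi^*(s)\,\E_{h\sim p}[h(s)]=2\Pr_{h\sim p}[h(s)\ne\pi^*(s)].
\]
On any given state distributions, its training loss is therefore $\varepsilon_N^{\mathrm{cvx}}=2\varepsilon_N$. With $q=0$ and $\gamma=\min\{1,1/(T\lmax)\}$, Theorem~\ref{thm:main} gives the bound \eqref{eq:source}, with the same quadratic dependence of $N$ on $T\lmax$. The policy is now one tree, of polynomial size for fixed $d$, instead of a vote over all of $\Pi$. For constant $\gamma$, a number of iterations linear in $T\lmax$ suffices, which is the usual benefit of a small-loss analysis.

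The main gain comes from $q\ge1$. With $w=1$ the size is $O(k^{1+(d-1)/(q+1)})$. Hence, for every $\epsilon>0$, a tree with $O(k^{1+\epsilon})$ leaves has excess cost $O(T\varepsilon_N)+1$, with constants that depend only on $d$ and $\epsilon$. In two dimensions, factors just above $2$, $4$, $8$ and $16$ are achieved with $O(k^2)$, $O(k^{3/2})$, $O(k^{4/3})$ and $O(k^{5/4})$ leaves.

We next show that this trade-off is inherent in the problem. For a given instance and $k$, let $\bar\varepsilon$ be the supremum of $\varepsilon_N$ over all $N$ and all sequences of policies. Call an exponent $\theta$ \emph{attainable at factor $C$} if there is a constant $c_0$ such that, for every $k$ and every instance with $d$ features, some tree $\hat\pi$ with at most $c_0k^\theta$ leaves has
\begin{equation}
\label{eq:attain}
J(\hat\pi)\le J(\pi^*)+C\,T\bar\varepsilon+c_0.
\end{equation}
Let $\theta_d(C)$ be the infimum of the attainable exponents. This definition asks only that a good tree exist, and it uses the largest possible training loss. Lower bounds on $\theta_d(C)$ thus apply to every algorithm, even one with unlimited data and computation.

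\begin{theorem}
\label{thm:tight}
Let $d\ge2$.
\begin{enumerate}
\item[(a)] For every $C>2$, with $M=\min\{d,\,1+\log C\}$,
\[
\frac1{108}\cdot\frac{d\log M}{\log C}\ \le\ \theta_d(C)-1\ \le\ 3\cdot\frac{d\log M}{\log C}.
\]
\item[(b)] For every $C>2$,
\[
\frac1{\lfloor\log C\rfloor+1}\ \le\ \theta_2(C)-1\ \le\ \frac1{\lceil\log C\rceil-1}.
\]
\item[(c)] If $2<C<2+2/d$, then $\theta_d(C)=d$.
\item[(d)] If $0<C<2$, then $\theta_d(C)=\infty$.
\end{enumerate}
Algorithm~\ref{alg:main} achieves the upper bounds. The lower bounds hold with two actions, $\lmax=1$ and $S=\mathcal X$.
\end{theorem}

In particular, linear size is impossible at every constant factor. For fixed $d$, the factor needed for size $k^{1+\epsilon}$ is $2^{\Theta(1/\epsilon)}$ as $\epsilon\to0$.\footnote{In~\cite{bps}, rewards depend only on the state. Our hard instances take that form if each penalty is recorded in a bit of the next state that is not a feature. This changes costs by at most $1$.}

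\section{Verification}

The extracted policy is an ordinary axis-aligned tree, so the procedures of~\cite{bps} for discrete actions apply to it unchanged.

\paragraph{Robustness and correctness.}

The robustness radius of a tree at a point is the least distance to a leaf with a different action. For a tree with $K$ leaves it can be computed with $O(dK)$ operations. A bounded-horizon correctness formula has one case for each step, leaf and piece of the dynamics. Both quantities are linear in $K$, so Theorem~\ref{thm:main} brings them within a factor $O(k^\epsilon)$ of their values for a $k$-leaf tree. This bounds the size of the correctness formula, and says nothing about the time a solver needs to decide it.

\paragraph{Repair from counterexamples.}

Automatic repair of a faulty tree is listed as future work in~\cite{bps}. Lemma~\ref{lem:merge} gives a bound in a simple model of repair. Suppose that a verifier, given a tree $g$, either accepts it or returns a pair $(x,y)$ with $g(x)\ne y$, where $y$ is the required action at $x$.

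\begin{corollary}
\label{cor:repair}
Suppose that some tree in $\Pi$ agrees with every pair the verifier can return. Then one can submit trees with $O_{d,q}(k^{1+(d-1)/(q+1)})$ leaves so that the verifier accepts after at most $4d^qk\ln(4dn|A|)$ rejections.
\end{corollary}

\section{Conclusion}

A $Q$-\Dagger guarantee can be met by one deterministic, stationary tree of near-linear size. We have identified the price of doing so, up to universal constants in the excess exponent. The results are asymptotic in $k$. Their constants grow rapidly with $d$ and $q$, and we report no experiments. As in \eqref{eq:source}, the training loss is measured on the states that the algorithm visits. It would be interesting to find $\theta_d(C)$ exactly, and to treat oblique tests or the linear leaves that~\cite{bps} uses for stability.

\begin{thebibliography}{99}
\small
\bibitem{angluin} D. Angluin. Negative results for equivalence queries. \emph{Machine Learning}, 5, 1990.
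\bibitem{bps} O. Bastani, Y. Pu and A. Solar-Lezama. Verifiable reinforcement learning via policy extraction. \emph{NeurIPS}, 2018. arXiv:1805.08328.
\bibitem{bousquet} O. Bousquet, S. Hanneke, S. Moran and N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. \emph{COLT}, 2020.
\bibitem{chan} T. M. Chan. Klee's measure problem made easy. \emph{FOCS}, 2013.
\bibitem{cover} T. M. Cover. Behavior of sequential predictors of binary sequences. Technical report, Stanford University, 1966.
\bibitem{foster} D. J. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. \emph{NeurIPS}, 2024. arXiv:2407.15007.
\bibitem{hlm} S. Hanneke, R. Livni and S. Moran. Online learning with simple predictors and a combinatorial characterization of minimax in 0/1 games. \emph{COLT}, 2021.
\bibitem{hs} D. P. Helmbold and R. E. Schapire. Predicting nearly as well as the best pruning of a decision tree. \emph{Machine Learning}, 27, 1997.
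\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.
\bibitem{li22} Y. Li and C. Zhang. On efficient online imitation learning via classification. \emph{NeurIPS}, 2022. arXiv:2209.12868.
\bibitem{li24} Y. Li and C. Zhang. Agnostic interactive imitation learning: New theory and practical algorithms. \emph{ICML}, 2024. arXiv:2312.16860.
\bibitem{lw} N. Littlestone and M. K. Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 108, 1994.
\bibitem{dl8} S. Nijssen and E. Fromont. Mining optimal decision trees from itemset lattices. \emph{KDD}, 2007.
\bibitem{pi} P. Pudl\'ak and R. Impagliazzo. A lower bound for DLL algorithms for $k$-SAT. \emph{SODA}, 2000.
\bibitem{forward} S. Ross and J. A. Bagnell. Efficient reductions for imitation learning. \emph{AISTATS}, 2010.
\bibitem{aggrevate} S. Ross and J. A. Bagnell. Reinforcement and imitation learning via interactive no-regret learning. arXiv:1406.5979, 2014.
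\bibitem{dagger} S. Ross, G. Gordon and J. A. Bagnell. A reduction of imitation learning and structured prediction to no-regret online learning. \emph{AISTATS}, 2011.
\bibitem{viano} L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. J. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.
\bibitem{vidal} T. Vidal and M. Schiffer. Born-again tree ensembles. \emph{ICML}, 2020.
\bibitem{yan} X. Yan, B. Boots and C.-A. Cheng. Explaining fast improvement in online imitation learning. \emph{UAI}, 2021. arXiv:2007.02520.
\end{thebibliography}

\appendix
\section{Proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:merge}}
\label{app:merge}

\begin{proof}
Write $|\mu|$ for the total mass of $\mu$. We use three facts.

\emph{(i) Each $f_I(\mu,B)$ is linear in $\mu$ and does not increase when $B$ shrinks. Trees settled on $B$ contribute zero.} This is immediate from the definition.

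\emph{(ii) If $h$ has direction $i$ on $B$, then $e_i(L,B)\ge1$ for every leaf $L$ of $h$ that meets $B$.} Let $x_i<z$ be the first test that separates $B$, so that $\min B_i<z<\max B_i$. Every leaf meeting $B$ descends from this test. If $L$ is on its lower side, then
\[
\min B_i<\max L_i+\tfrac12\le z<\max B_i,
\]
where the first inequality holds because $L$ meets $B$. The upper side is symmetric.

\emph{(iii) Balanced cuts exist.} Let $\Psi(B)=\sum_{I\ni i}c_If_I(\mu,B)$ with $c_I\ge0$. For each tree $h$, each leaf $L$ of $h$ meeting $B$, and each wall counted by $e_i(L,B)$, place the mass
\[
\mu(h)\sum_{I\ni i}c_I\prod_{j\in I\setminus\{i\}}e_j(L,B)
\]
at the position of that wall on the real line. The total mass is $\Psi(B)$. If it is zero, no cut is needed. Otherwise, for $u=1,\dots,b-1$, cut at the first position where the cumulative mass reaches $u\Psi(B)/b$. Each open interval determined by the cuts then has mass at most $\Psi(B)/b$. In a resulting slab $B'$, the numbers $e_j$ with $j\ne i$ are unchanged, and $e_i$ counts only walls in the corresponding open interval. Hence $\Psi(B')\le\Psi(B)/b$.

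\emph{Step 1.} Since $\sum_{I\subseteq[d]}\prod_{i\in I}e_i=\prod_i(1+e_i)\le3^d$, we have $\Phi_0(p,\mathcal X)\le3^dk/b$. Passing from $\Phi_{j-1}$ to $\Phi_j$ multiplies the terms with $j\in I$ by $b$, and the balanced cut along $j$ divides their sum by at least $b$. The other terms do not increase, by (i). So $\Phi_j(p,B')\le\Phi_{j-1}(p,B)$ for every slab $B'$ of $B$. At the end of Step 1, every box satisfies
\[
\Phi_d(\mu,B)\le3^dk/b,\qquad|\mu|=1.
\]

\emph{Step 2.} Consider one round applied to $(B,\mu)$. Let $B'$ be one of the pieces and $\mu'$ its measure. The choice of $W$ gives $|\mu'|\ge(w/d)|\mu|$. Fix $i\in W$. By (ii), $f_I(\mu_i,B)\le f_{I\cup\{i\}}(\mu_i,B)$ for every nonempty $I$ not containing $i$. Therefore
\[
\sum_{I\ne\emptyset,\ i\notin I}b^{|I|-1}f_I(\mu_i,B)\le\frac1b\sum_{I\ni i}b^{|I|-1}f_I(\mu_i,B)\le\frac1b\,\Phi_d(\mu_i,B).
\]
By (i), the terms of $\Phi_d(\mu_i,B')$ with $i\notin I$ sum to at most $\Phi_d(\mu_i,B)/b$. So do the terms with $i\in I$, because $B'$ lies in a slab of the balanced cut along $i$. Summing over $i\in W$, and using that $\mu_0$ contributes nothing, we get
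\[
\Phi_d(\mu',B')\le\frac2b\,\Phi_d(\mu,B).
\]
After $q$ rounds, the choice of $b$ gives, for every final box,
\[
|\mu|\ge(w/d)^q,\qquad\Phi_d(\mu,B)\le\frac{3^d2^qk}{b^{q+1}}\le\eta\,(w/d)^q.
\]

\emph{Step 3.} By (ii), an unsettled tree $h$ of direction $i$ contributes at least $\mu(h)$ to $f_{\{i\}}(\mu,B)$, which has coefficient $1$ in $\Phi_d$. So the settled part $\mu_0$ has mass at least $(1-\eta)(w/d)^q$. Let $x\in B$ and $y\ne g(x)$. The action $y$ has no more $\mu_0$-mass than $g(x)$, so it has at most half of $|\mu_0|$. Since $\mu_0\le p$,
\[
\Pr_{h\sim p}[h(x)\ne y]\ge|\mu_0|/2\ge(1-\eta)/\kappa.
\]

Finally, Step 1 creates at most $b^d$ boxes, and each round of Step 2 multiplies their number by at most $b^w$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
The size bound is part of Lemma~\ref{lem:merge}. Let $\mathcal F_i$ be the history up to and including the construction of $\hat\pi_i$. Let $F_i(h)=\E[X_i(h)\mid\mathcal F_i]$, so that
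\[
\varepsilon_N=\frac{\lmax}{N}\min_{h\in\Pi}\sum_{i=1}^NF_i(h).
\]
We write $\langle p,F\rangle=\sum_hp(h)F(h)$.

\emph{From the merged tree to the weights.} Apply Hoeffding's inequality to the $m$ draws of each iteration, and take a union bound. With probability at least $1-\delta/3$, for all $i\in[N]$, $x\in\mathcal X$ and $y\in A$,
\[
\Pr_{h\sim p_i}[h(x)\ne y]\ge\Pr_{h\sim\tilde p_i}[h(x)\ne y]-\eta/\kappa.
\]
On this event, Lemma~\ref{lem:merge} gives
\[
\I[\hat\pi_i(x)\ne y]\le\frac{\kappa}{1-2\eta}\Pr_{h\sim p_i}[h(x)\ne y].
\]
Take $x=x(s)$ and $y=\pi^*(s)$, multiply by $\tilde\ell_t(s)$, and apply \eqref{eq:pdl}. This yields
\begin{equation}
\label{eq:dom}
J(\hat\pi_i)-J(\pi^*)\le\frac{\kappa\,T\lmax}{1-2\eta}\,\langle p_i,F_i\rangle.
\end{equation}

\emph{From the weights to the best tree.} For a random variable $Y\in[0,1]$ and any real $\lambda$, convexity gives
\begin{equation}
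\label{eq:mgf}
\E e^{\lambda Y}\le\exp\big((e^\lambda-1)\E Y\big).
\end{equation}
Put $\Lambda=\eta^{-1}\ln(3|\Pi|/\delta)$. Recall that $1-e^{-\eta}\ge\eta e^{-\eta}$ and $e^\eta-1\le\eta e^\eta$.

Let $Z_i=\sum_h\exp(-\eta\sum_{j<i}X_j(h))$. By \eqref{eq:mgf}, $Z_{i+1}/Z_i\le\exp(-(1-e^{-\eta})\langle p_i,X_i\rangle)$. Also $Z_1=|\Pi|$ and $Z_{N+1}\ge\exp(-\eta\sum_iX_i(h))$ for every $h$. Hence
\begin{equation}
\label{eq:a}
\sum_i\langle p_i,X_i\rangle\le e^\eta\Big(\sum_iX_i(h)+\Lambda\Big)\qquad\text{for all }h\in\Pi.
\end{equation}

Next, let $Y_i$ be either $\langle p_i,X_i\rangle$ or $X_i(h)$. Iterating \eqref{eq:mgf} conditionally shows that
\[
\exp\Big(\lambda\sum_iY_i-(e^\lambda-1)\sum_i\E[Y_i\mid\mathcal F_i]\Big)
\]
has mean at most $1$. Apply Markov's inequality, with $\lambda=-\eta$ in the first case, and with $\lambda=\eta$ and a union bound over $h$ in the second. With probability at least $1-2\delta/3$,
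\begin{align}
\label{eq:b}
\sum_i\langle p_i,F_i\rangle&\le e^\eta\Big(\sum_i\langle p_i,X_i\rangle+\Lambda\Big),\\
\label{eq:c}
\sum_iX_i(h)&\le e^\eta\Big(\sum_iF_i(h)+\Lambda\Big)\qquad\text{for all }h\in\Pi.
\end{align}
Chaining \eqref{eq:dom}, \eqref{eq:b}, \eqref{eq:a} and \eqref{eq:c}, we obtain with probability at least $1-\delta$
\[
\frac1N\sum_{i=1}^NJ(\hat\pi_i)-J(\pi^*)\le\frac{e^{3\eta}}{1-2\eta}\,\kappa\Big(T\varepsilon_N+\frac{3T\lmax\Lambda}{N}\Big).
\]
The function $e^{3\eta}/(1-2\eta)$ is convex on $[0,1/8]$, equals $1$ at $0$, and is less than $2$ at $1/8$. It is therefore at most $1+8\eta=1+\gamma\le2$. The stated bound follows.

\emph{Running time.} \Merge needs only weighted quantiles of the walls of $m$ trees. For fixed $d$ it takes time polynomial in $m$, $k$ and the size of its output. It remains to sample from $p_i$.

The loss $\sum_{j<i}X_j(h)$ is a weighted count of errors on at most $NT$ labeled points. At most $(NT+1)^{2d}$ subsets $U$ of these points are cut out by products of intervals. Let $G(U,j)$ be the sum of $\exp(-\eta\cdot\text{loss on }U)$ over all trees with exactly $j$ leaves. Then $G(U,1)$ is a sum over $A$, and for $j\ge2$,
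\[
G(U,j)=\sum_{\text{tests }\tau}\ \sum_{j'=1}^{j-1}G(U_\tau,j')\,G(U\setminus U_\tau,\,j-j'),
\]
where $U_\tau$ is the set of points of $U$ that pass $\tau$. The tests fall into at most $d(NT+1)$ ranges of thresholds, and all tests in a range act identically on the data. So we may sum over ranges, weighting each by its number of thresholds.

After filling in this table, draw the number of leaves with probability proportional to its entry for the whole dataset. Then draw the tree from the top down, choosing each term of the recursion in proportion to its value and each threshold uniformly from its range. The result has law $p_i$, and the number of operations is polynomial for fixed $d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tight}}

The lower bounds have three parts: an MDP that punishes any error, a reduction from a query game, and a hard instance of that game.

\paragraph{The MDP.}

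Let $A=\{0,1\}$. Suppose we are given a set $P\subseteq\mathcal X$, labels $y:P\to A$, and a distribution $\nu$ on $\Pi$ with $\Pr_{h\sim\nu}[h(x)\ne y(x)]\le\rho$ for all $x\in P$. Take $S=\mathcal X$ with a uniform initial state. If $x\in P$ and the action differs from $y(x)$, the reward is $-1$ and the state stays at $x$. Otherwise the reward is $0$ and the next state is uniform. The oracle plays $y(x)$ on $P$ and $0$ elsewhere.

Then $V_t^{(\pi^*)}=0$ and $\tilde\ell_t(x)=\I[x\in P]$. At every state, $\E_{h\sim\nu}[\tilde\ell_t(x,h)]\le\rho$, so $\bar\varepsilon\le\rho$. Now suppose that the points of $P$ misclassified by a tree $g$ make up at least a fraction $c>0$ of $\mathcal X$. Once $g$ meets such a point, it stays there and pays at every remaining step. Hence
\begin{equation}
\label{eq:trap}
J(g)-J(\pi^*)\ge\sum_{t=1}^T\big(1-(1-c)^t\big)\ge T-1/c.
\end{equation}
If $C\rho<1$, then $g$ violates \eqref{eq:attain} as soon as $T>(c_0+1/c)/(1-C\rho)$.

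\paragraph{The query game.}

There are $d$ stacks of $D$ face-down cards. A \emph{deal} assigns to each card a symbol from a finite alphabet $\Sigma$. A \emph{reader} is a deterministic procedure that makes at most $D$ turns in total and then outputs a bit. Each turn reveals the top unread card of a stack of the reader's choice.

Fix a distribution $\nu$ on readers and $\rho<1/2$. A deal is \emph{decided with label $y$} if a reader drawn from $\nu$ outputs $y$ with probability at least $1-\rho$. An \emph{adversary} chooses the symbol of each card when it is turned, as a function of the sequence of stacks turned so far. Call $(\nu,\rho)$ \emph{$r$-hard} if some adversary has the following property: after any sequence of fewer than $r$ turns, the revealed cards extend to decided deals of both labels.

\begin{lemma}
\label{lem:lift}
If $(\nu,\rho)$ is $r$-hard, then $\theta_d(C)\ge r/D$ for every $C>0$ with $C\rho<1$.
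\end{lemma}

\begin{proof}
Fix a surjection $\{0,1\}^\sigma\to\Sigma$ with $\sigma\ge1$, and fix one codeword for each symbol. For a large integer $\beta$, put $H=D(\beta+\sigma)$ and $n=k=2^H$. Read the binary expansion of $x_i$, most significant bit first, as $D$ blocks. The $j$th block consists of $\beta$ \emph{padding} bits followed by $\sigma$ bits that encode card $j$ of stack $i$.

Once the higher bits of a coordinate are known, its next bit is given by a threshold test. So every reader is computed by a tree with at most $k$ leaves. Let $P$ be the set of points that encode decided deals, with the corresponding labels, and form the MDP above.

Let $g$ be any tree with $K$ leaves. We first convert it to a tree $g'$ that only reads bits, in order within each coordinate. The bits read so far determine a box $B$ whose sides are dyadic intervals. To simulate a test $x_i<z$ of $g$, read further bits of $x_i$ until $z$ no longer separates $B_i$.

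Suppose that the simulation ends at a leaf $L$ of $g$, so $B\subseteq L$. For each $i$, either $B_i$ is the whole range, or its dyadic parent was separated by a test on the path to $L$ and so is not contained in $L_i$. Thus $B_i$ is a maximal dyadic subinterval of $L_i$. An interval has at most $2H$ of these. Distinct leaves of $g'$ have distinct boxes, so $g'$ has at most $K(2H)^d$ leaves.

Assume that
\begin{equation}
\label{eq:small}
K(2H)^d\le2^{\beta r-1}.
\end{equation}
Draw all padding bits uniformly at random and run $g'$. When it first asks for a bit of a card, treat that card as turned and use the codeword of the adversary's symbol. A path of $g'$ that turns at least $r$ cards reads at least $\beta r$ padding bits, so it is followed with probability at most $2^{-\beta r}$. By \eqref{eq:small}, fewer than $r$ cards are turned for at least half of all paddings.

For each such padding, the unturned cards can be filled in to give a decided deal whose label differs from the output. This does not change the path of $g'$. Hence $g$ misclassifies points of $P$ that make up at least a fraction $c=2^{-1-\sigma dD}$ of $\mathcal X$. By \eqref{eq:trap}, every tree satisfying \eqref{eq:small} violates \eqref{eq:attain} once $T$ exceeds a constant independent of $k$.

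Finally, $2^{\beta r}=2^{-\sigma r}k^{r/D}$ and $H=\log k$. If $\theta<r/D$ and $\beta$ is large enough, every $K\le c_0k^\theta$ satisfies \eqref{eq:small}. So $\theta$ is not attainable.
\end{proof}

\paragraph{The hard instance.}

In the next game, each card announces how far the opponent has read in every stack. The readers use this information to avoid stacks in which the opponent is ahead of them.

\begin{lemma}
\label{lem:game}
Let $D\ge1$ and $0\le\Delta<d$ be integers, and let $\rho=\binom{D+\Delta}{D}(d-\Delta)^{-D}$. If $\rho<1/2$, then there is a $\nu$ for which $(\nu,\rho)$ is $(D+\Delta+1)$-hard.
\end{lemma}

\begin{proof}
A symbol is a pair $(v,y)$ with $v\in\{0,\dots,D\}^d\cup\{*\}$ and $y\in\{0,1\}$. Consider the following randomized reader. It keeps a vector $\alpha$ that counts the cards it has turned in each stack, and it starts with a uniformly random stack. After turning a card $(v,y)$ and updating $\alpha$, it applies the first of these rules that fits.
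\begin{itemize}
\item If it has turned $D$ cards, it outputs $y$.
\item If $v\ne*$ and $\{i:\alpha_i=v_i\}$ is nonempty, it picks its next stack uniformly from this set.
\item Otherwise it stays with the same stack.
\end{itemize}
It never runs out of cards, since it turns only $D$ in all. Fixing its random choices in advance gives a distribution $\nu$ on readers.

The adversary answers the $u$th turn with $(v^{(u)},0)$, where $v^{(u)}$ counts the cards of each stack revealed by the first $u$ turns. Fix any sequence of turns $i_1,\dots,i_\tau$ with $\tau\le D+\Delta$. After each turn $u$, let the random reader proceed as far as the revealed cards allow. Let $\alpha^{(u)}$ be its count vector at that point, and put
\[
E_u=\{i:\alpha_i^{(u)}=v_i^{(u)}\},\qquad E_0=[d].
\]
While the reader is unfinished, call a turn a \emph{hit} if it reveals the card the reader is waiting for, and a \emph{miss} otherwise.

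We claim that the pattern of hits and misses in the first $u$ turns determines $E_u$. We also claim that, given this pattern, an unfinished reader waits at a uniformly random stack in $E_u$. Both statements hold for $u=0$. Assume them for $u$.
\begin{itemize}
\item If turn $u+1$ is a miss, then $E_{u+1}=E_u\setminus\{i_{u+1}\}$. Conditioning on the miss leaves the waiting stack uniform on this set.
\item If turn $u+1$ is a hit, the reader turns the new card and sees $v^{(u+1)}$. Its counts agree with this vector exactly on $E_u$. Unless it has finished, it picks a uniform stack in $E_u$. The next card of that stack is unrevealed, so the reader waits there, and $E_{u+1}=E_u$.
\end{itemize}
This proves the claim. It also shows that each hit advances the reader by exactly one card.

To finish by turn $\tau$, the reader needs $D$ hits, with at most $\Delta$ misses before the last one. Each miss removes at most one element from $E_u$, so each of these hits has conditional probability at most $1/(d-\Delta)$. There are at most $\binom{D+\Delta}{D}$ choices for the positions of the hits. Hence the reader finishes with probability at most $\rho$.

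Now choose either $y\in\{0,1\}$ and write $(*,y)$ on every unrevealed card. An unfinished reader next turns one of these cards. It then stays in that stack, whose remaining cards all show $(*,y)$, and outputs $y$. So the deal is decided with label $y$.
\end{proof}

Together, Lemmas~\ref{lem:lift} and~\ref{lem:game} show that for $C>2$, $D\ge1$ and $0\le\Delta<d$,
\begin{equation}
\label{eq:lower}
C<\frac{(d-\Delta)^D}{\binom{D+\Delta}{D}}\quad\Longrightarrow\quad\theta_d(C)\ge1+\frac{\Delta+1}{D}.
\end{equation}
Theorem~\ref{thm:main}, with $\gamma$ small and $N$ large, shows that
\begin{equation}
\label{eq:upper}
C>2(d/w)^q\quad\Longrightarrow\quad\theta_d(C)\le1+\frac{d-1+q(w-1)}{q+1}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
(a) Put $\lambda=\log C>1$. Then $M\ge2$ and $\log M\le\log(1+\lambda)\le\lambda$.

For the upper bound, take $w=\lceil d/M\rceil$, so that $d/w\le M$. Let $q\ge0$ be the largest integer with $2M^q<C$. Then $M^{q+2}\ge2M^{q+1}\ge C$, so $q+1\ge\lambda/(2\log M)$. If $M=d$, then $w-1=0$. Otherwise $w-1\le d/M\le d/\lambda$. By \eqref{eq:upper},
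\[
\theta_d(C)-1\le\frac{2d\log M}{\lambda}+\frac d\lambda\le\frac{3d\log M}{\lambda}.
\]

For the lower bound, take $\Delta=\lfloor d/36\rfloor$ and $D=\lfloor2\lambda/\log M\rfloor+1\le3\lambda/\log M$. Let $\Gamma=(d-\Delta)\binom{D+\Delta}{D}^{-1/D}$. We claim that $\Gamma\ge\sqrt M$. If $\Delta=0$, then $\Gamma=d$ and the claim holds. Otherwise $d\ge36$, and the bound $\binom{D+\Delta}{D}\le(e(1+\Delta/D))^D$ gives
\[
\Gamma\ge\frac{35d/36}{2e\max\{1,\Delta/D\}}\ge\min\{d/6,\ 6D\}.
\]
Here $d/6\ge\sqrt d\ge\sqrt M$. Also $2\lambda\ge1+\lambda\ge M$, so $6D\ge6M/\log M\ge\sqrt M$. This proves the claim. Hence $\Gamma^D\ge M^{D/2}>C$, and \eqref{eq:lower} gives
\[
\theta_d(C)-1\ge\frac{d/36}{3\lambda/\log M}=\frac{d\log M}{108\,\lambda}.
\]

(b) Use \eqref{eq:lower} with $\Delta=0$ and $D=\lfloor\log C\rfloor+1$. Use \eqref{eq:upper} with $w=1$ and $q=\lceil\log C\rceil-2$.

(c) The upper bound is \eqref{eq:upper} with $q=0$. For the lower bound, take $D=1$ and $\Sigma=\{0,1\}$. Let $\nu$ be uniform on the $d$ readers that output the card of one stack, together with the constant reader $0$ if $d$ is even. The number $d'\in\{d,d+1\}$ of readers is odd. With $\rho=(d'-1)/(2d')$, every deal is decided and its label is the majority output. Let the adversary answer $1,0,1,0,\dots$. After $d-1$ turns the known votes are tied, so both labels remain possible then and at every earlier time. Thus $(\nu,\rho)$ is $d$-hard. Since $1/\rho\ge2+2/d$, Lemma~\ref{lem:lift} applies.

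(d) Take $k=1$ and $P=\mathcal X$, let $y(x)$ be the parity of $x_1$, and let $\nu$ be uniform on the two constant trees. Then the MDP has $\rho=1/2$. A tree with fewer than $n$ leaves misclassifies some point, so \eqref{eq:trap} holds with $c=n^{-d}$. Given $c_0$, choose $n>c_0$ and then $T$ large. No tree with at most $c_0$ leaves satisfies \eqref{eq:attain}, so no exponent is attainable.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:repair}}

\begin{proof}
Submit $\Merge(p)$ with $w=1$ and $\eta=1/2$, where $p$ is uniform on the trees in $\Pi$ that agree with all pairs returned so far. By Lemma~\ref{lem:merge}, each rejection removes at least a fraction $1/(4d^q)$ of these trees. At least one tree is never removed. So the number of rejections is at most $4d^q\ln|\Pi|\le4d^qk\ln(4dn|A|)$.
\end{proof}

\end{document}
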